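# Short proofs of upper and lower bounds for Lipschitz stability of Bayesian posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cvetković and Lie (2025) bounded the change in a Bayesian posterior from above and below under perturbations of the misfit or the prior. They used the total variation, Hellinger and 1-Wasserstein metrics and the Kullback–Leibler divergence, and deduced local bi-Lipschitz continuity on level sets of the evidence. We give a short common proof of these bounds, with the same or better constants, and correct those statements that are false as printed. The main observation is that an update with misfit $\Phi$ is undone by an update with misfit $-\Phi$. Lower bounds for prior perturbations therefore need no proof of their own. The argument also removes the restriction to level sets for the prior-to-posterior map, and supplies the matching Kullback–Leibler bounds that were left open.

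## 1. Introduction

In a Bayesian inverse problem, knowledge of an unknown parameter in a measurable space $\Theta$ is described by a prior probability measure $\mu$. The data enter through a measurable misfit $\Phi:\Theta\to\mathbb R$. The posterior and the evidence are

$$
\mu_\Phi:=\frac{e^{-\Phi}}{Z_{\Phi,\mu}}\,\mu,\qquad Z_{\Phi,\mu}:=\int e^{-\Phi}\,\mathrm d\mu .
$$

Both $\Phi$ and $\mu$ are usually approximations, so one wants to know how errors in them reach the posterior. Upper bounds for misfit errors go back to Stuart [12]. Sprungk [11] obtained upper bounds for both kinds of error in the four distances named above, and Cvetković and Lie [1] added lower bounds.

### 1.1. Contents of this work

The main result of [1] is a family of two-sided bounds with explicit dependence on the evidence, together with the bi-Lipschitz continuity that they imply. It is stated there as ten propositions, each with its own proof. We derive the whole family from two lemmas and the mean value theorem. For the Wasserstein metric we also use Kantorovich–Rubinstein duality, as [1] does.

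The first lemma says that priors are themselves posteriors. The second compares the distance between two posteriors with the distance between their unnormalised densities. For a prior perturbation, the likelihood factors out of the latter distance and gives the upper bound. The first lemma then turns this into the lower bound.

| Distance | Propositions of [1] | Obtained here from |
|---|---|---|
| Total variation, Hellinger | 3.2, 3.9, 4.1 | Proposition 3.1 |
| Total variation, Hellinger | 3.5, 4.2 | Proposition 3.2 |
| Total variation, Hellinger | 3.7, 4.3 | Proposition 3.3, Corollary 3.4 |
| Kullback–Leibler | 5.1 | Proposition 3.5 |
| 1-Wasserstein | 6.1, 6.4, 6.5 | Propositions 4.1, 4.2 |

We add no hypotheses. Four inequalities and some equality conditions in [1] are false as printed. Appendix D gives counterexamples and identifies the corrected inequalities that we prove. We do not treat the qualitative lemmas in Sections 2 and 7 of [1].

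**Outline.** Section 2 contains the two lemmas. Section 3 treats the total variation metric, the Hellinger metric and the Kullback–Leibler divergence together. Section 4 treats the 1-Wasserstein metric. The proofs for these sections are in Appendices A, B and C respectively.

### 1.2. Related literature

The closest work is [1], and we know of no other proof of its family of lower bounds. We keep two of its arguments, which are already short: the mean value estimate for log-densities and the test function in Proposition 4.1(ii). Our Lipschitz estimate for a product is the one used in [1, 11].

Wang and Gorodetsky [14] prove pointwise global Lipschitz upper bounds for prior perturbations in the three metrics. In total variation they halve the constant of [11], as Proposition 3.3 does. Bounds of that form also occur in the filtering literature, for example in [7].

The individual ingredients below are classical. The evidence formula in Lemma 2.1 underlies the harmonic mean estimator [9]. Lemma 2.2(i) is the $L^1$ case of Maligranda's inequalities [8]; see also [10, Lemma 3.1]. Part (ii) is the law of cosines, as used by Dunkl and Williams [3]. Our use of part (iii) is the perturbation argument of Holley and Stroock [5]; see also [6]. Part (iv) is a standard centring device from particle methods [2]. Our contribution is to combine these facts with inversion into one proof.

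### 1.3. Notation and preliminaries

For $i=1,2$, fix a prior $\mu_i$ and a misfit $\Phi_i$ with $Z_i:=Z_{\Phi_i,\mu_i}<\infty$. Put $\pi_i:=(\mu_i)_{\Phi_i}$, and note that $Z_i>0$ and $\pi_i\sim\mu_i$. Choose a probability measure $\nu\sim\mu_1+\mu_2$, write $\|\cdot\|_r$ for the norm of $L^r_\nu$, and set

$$
w_i:=e^{-\Phi_i},\qquad p_i:=\frac{\mathrm d\mu_i}{\mathrm d\nu},\qquad u_i:=w_ip_i,\qquad q_i:=\frac{u_i}{Z_i}=\frac{\mathrm d\pi_i}{\mathrm d\nu}.
$$

A *misfit perturbation* is the case $\mu_1=\mu_2=\nu$, in which $u_i=w_i$. A *prior perturbation* is the case $\Phi_1=\Phi_2=\Phi$, in which we write $w:=e^{-\Phi}$. We abbreviate

$$
\Delta:=\Phi_1-\Phi_2,\qquad Z_\wedge:=\min_iZ_i,\qquad Z_\vee:=\max_iZ_i,\qquad \delta:=\big|\sqrt{Z_1}-\sqrt{Z_2}\big|.
$$

Let $k(s,t):=s\log(s/t)-s+t\ge0$, with $k(0,t)=t$ and $k(s,0)=\infty$ for $s>0$. The total variation distance, Hellinger distance and Kullback–Leibler divergence of the priors are given by

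$$
T_\mu:=\tfrac12\|p_1-p_2\|_1=\int(p_1-p_2)_+\,\mathrm d\nu,\qquad
H_\mu:=\|\sqrt{p_1}-\sqrt{p_2}\|_2,\qquad
K_\mu:=\int k(p_1,p_2)\,\mathrm d\nu .
$$

Replacing $p_i$ by $q_i$ defines $T_\pi$, $H_\pi$ and $K_\pi$. Hypotheses such as $w\le M$ are understood almost everywhere. In a two-sided bound, each side requires only the hypothesis on its own constant. Bounds with an infinite constant are void.

For distinct $s,t>0$, each of the numbers

$$
\frac{|s-t|}{|\log(s/t)|},\qquad \frac{4(\sqrt s-\sqrt t)^2}{\log^2(s/t)},\qquad \frac{2k(s,t)}{\log^2(s/t)} \tag{1.1}
$$

lies strictly between $s$ and $t$. To see this, write $s=e^x$ and $t=e^y$. The first two cases are the mean value theorem for $e^x$ and $e^{x/2}$. The third is Taylor's formula, because $k(s,t)=e^y-e^x-e^x(y-x)$.

## 2. Inversion and normalisation

We begin with the symmetry between priors and posteriors.

**Lemma 2.1 (Inversion).** *If $Z_{\Phi,\mu}<\infty$, then $Z_{-\Phi,\mu_\Phi}=1/Z_{\Phi,\mu}$ and $(\mu_\Phi)_{-\Phi}=\mu$.*

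Consequently, a statement proved for all prior perturbations stays true when the substitution

$$
(\mu_i,\ \pi_i,\ w,\ Z_i)\ \leftarrow\ (\pi_i,\ \mu_i,\ 1/w,\ 1/Z_i) \tag{2.1}
$$

is made in its hypotheses and conclusion. The customary convention $\operatorname{ess\,inf}\Phi=0$ is not preserved by (2.1), so we do not impose it.

The next lemma describes the effect of dividing by the evidence. Both the prior and the misfit may vary.

**Lemma 2.2 (Normalisation).**

(i) *If $Z_1\ge Z_2$, then*

$$
\frac1{Z_2}\int(u_2-u_1)_+\,\mathrm d\nu\le T_\pi\le\frac1{Z_1}\int(u_1-u_2)_+\,\mathrm d\nu .
$$

(ii) *For $j=1,2$,*

$$
\|\sqrt{u_1}-\sqrt{u_2}\|_2^2=\sqrt{Z_1Z_2}\,H_\pi^2+\delta^2\ge\big(\sqrt{Z_j}\,H_\pi-\delta\big)^2 .
$$

(iii) $\displaystyle\int k(u_1,u_2)\,\mathrm d\nu=Z_1K_\pi+k(Z_1,Z_2)$.

(iv) *If $f\in L^1_{\pi_1+\pi_2}$ and $\bar f:=f-\int f\,\mathrm d\pi_2$, then*

$$
\int\bar f\,(u_1-u_2)\,\mathrm d\nu=Z_1\int f\,\mathrm d(\pi_1-\pi_2).
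$$

## 3. Bounds in the total variation metric, Hellinger metric and Kullback–Leibler divergence

When $\mu_1\ll\mu_2$, the log-ratio of the posteriors is defined $\mu_1$-a.s. by

$$
h:=\log\frac{q_1}{q_2}=-\Delta+\log\frac{Z_2}{Z_1}+\log\frac{\mathrm d\mu_1}{\mathrm d\mu_2}. \tag{3.1}
$$

### 3.1. Perturbations of the misfit

The first result needs only that the priors be equivalent.

**Proposition 3.1.** *Let $\nu=\mu_1\sim\mu_2$ and $0<a\le q_1,q_2\le b$. Then*

$$
a\|h\|_1\le2T_\pi\le b\|h\|_1,\qquad
a\|h\|_2^2\le4H_\pi^2\le b\|h\|_2^2,\qquad
a\|h\|_2^2\le2K_\pi\le b\|h\|_2^2 .
$$

*When its sides are finite, each inequality is an equality exactly when $h=0$ a.s.*

For a misfit perturbation we have $|h|=|\Phi_1-\Phi_2+\log(Z_1/Z_2)|$, and we may take

$$
b=\frac1{Z_\wedge}\ \text{ if }\Phi_1,\Phi_2\ge0,\qquad
a=\min_i\frac{e^{-\|\Phi_i\|_\infty}}{Z_i}\ \text{ if }\Phi_1,\Phi_2\in L^\infty_\nu .
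$$

This gives [1, Propositions 3.2 and 4.1].

On an evidence level set, $h=-\Delta$. If also $\|\Phi_i\|_\infty\le B$, then $a=e^{-2B}$ and $b=e^{2B}$ are admissible. Thus, on each $L^\infty_\nu$-bounded part of a level set, the misfit-to-posterior map is bi-Lipschitz from $L^1_\nu$ to the total variation metric and from $L^2_\nu$ to the Hellinger metric.

The remaining misfit bounds specialise Lemma 2.2.

**Proposition 3.2.** *Consider a misfit perturbation, and let $N:=\|\sqrt{w_1}-\sqrt{w_2}\|_2$.*

(i) *We have $|Z_1-Z_2|\le\|w_1-w_2\|_1$, $\delta\le N$, and*

$$
T_\pi\le\frac{\|w_1-w_2\|_1+|Z_1-Z_2|}{2Z_\vee},\qquad H_\pi\le\frac{N+\delta}{\sqrt{Z_\vee}} .
$$

*If $\Phi_1,\Phi_2\ge0$, then $N^2\le\|w_1-w_2\|_1\le\|\Delta\|_1$ and $2N\le\|\Delta\|_2$.*

(ii) *If $Z_1\ge Z_2$ and $\Phi_1\in L^\infty_\nu$, then $T_\pi\ge e^{-\|\Phi_1\|_\infty}\|\Delta_+\|_1/Z_2$. The inequality is strict if $\nu(\Delta>0)>0$.*

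This gives [1, Propositions 3.5 and 4.2]. For the lower bound stated there when $Z_1=Z_2$, average (ii) over the two orderings of the indices.

### 3.2. Perturbations of the prior

**Proposition 3.3.** *Consider a prior perturbation with $0<m\le w\le M$. Then*

$$
\begin{aligned}
\frac m{Z_\wedge}\,T_\mu&\le T_\pi\le\frac M{Z_\vee}\,T_\mu,\\
\frac m{\sqrt{Z_1Z_2}}\,H_\mu^2&\le H_\pi^2\le\frac M{\sqrt{Z_1Z_2}}\,H_\mu^2,\\
\frac m{Z_1}\,K_\mu&\le K_\pi\le\frac M{Z_1}\,K_\mu .
\end{aligned}
$$

*Moreover, $|Z_1-Z_2|\le MT_\mu$, $\delta^2\le MH_\mu^2$ and $k(Z_1,Z_2)\le MK_\mu$.*

Since $m\le Z_i\le M$, an update changes each of $T$, $H^2$ and $K$ by a factor in $[m/M,M/m]$. For a bounded misfit, the prior-to-posterior map is therefore bi-Lipschitz on the set of all priors, and in particular on every evidence level set.

The constants are optimal. If the priors differ only on $\{w=c\}$, then $Z_1=Z_2$ and all three quantities are multiplied by exactly $c/Z_1$. One may take $c=m$ or $c=M$.

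We next record the bounds in the form used in [1].

**Corollary 3.4.** *Under the same hypotheses,*

$$
\frac m{Z_1}\left|T_\mu-\frac{|Z_1-Z_2|}{2Z_2}\right|\le T_\pi\le\frac{MT_\mu+\frac12|Z_1-Z_2|}{Z_\vee},
$$

$$
\sqrt{\frac m{Z_1}}\left|H_\mu-\frac\delta{\sqrt{Z_2}}\right|\le H_\pi\le\frac{\sqrt M\,H_\mu+\delta}{\sqrt{Z_\vee}} .
$$

Taking $M=1$ for nonnegative $\Phi$ and $m=e^{-\|\Phi\|_\infty}$ for bounded $\Phi$ gives [1, Propositions 3.7 and 4.3]. If $0<c\le\mathrm d\mu_2/\mathrm d\mu_1\le C$, then $c\le1\le C$, so Proposition 3.1 applies with $a=mc/Z_\vee$ and $b=MC/Z_\wedge$. This gives [1, Proposition 3.9].

**Comparison of approaches.** For each of the two metrics, [1] splits the difference of the posteriors into a prior term and an evidence term. The triangle inequality gives an upper bound, and a second calculation with the reverse triangle inequality gives a lower bound. That lower bound is a difference of two terms, and bi-Lipschitz continuity is deduced by assuming $Z_1=Z_2$. In Proposition 3.3 the evidence terms have a favourable sign and can be discarded, while (2.1) replaces the second calculation.

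### 3.3. Joint perturbations

**Proposition 3.5.** *Let $\mu_1\ll\mu_2$, or equivalently $\pi_1\ll\pi_2$.*

(i) *If $\Phi_1\ge0$ $\mu_1$-a.s., then*

$$
K_\pi\le\frac{\|\Delta\|_{L^1_{\mu_1}}+K_\mu+\sqrt{2K_\mu}}{Z_1}+\left|\log\frac{Z_2}{Z_1}\right| .
$$

*If $\Phi_1,\Phi_2\ge0$ $\mu_2$-a.s. and $Z':=Z_{\Phi_1,\mu_2}$, then*

$$
\left|\log\frac{Z_2}{Z_1}\right|\le\frac{\|\Delta\|_{L^1_{\mu_2}}}{Z'\wedge Z_2}+\frac{\sqrt{2K_\mu}}{Z'\wedge Z_1}.
$$

(ii) *If $w_1\ge m>0$ $\mu_1$-a.s., then*

$$
\frac m{Z_1}\|h\|_{L^1_{\mu_1}}\le K_\pi+\sqrt{2K_\pi}.
$$

This gives [1, Proposition 5.1], whose lower bound has the smaller quantity $|\int h\,\mathrm d\mu_1|$ in place of $\|h\|_{L^1_{\mu_1}}$.

## 4. Bounds in the 1-Wasserstein metric

Let $(\Theta,d)$ be a Polish metric space. Put $S:=\operatorname{supp}(\mu_1+\mu_2)$ and $R:=\operatorname{diam}S$, and let $L(g)$ be the Lipschitz constant of $g$ on $S$.

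Kantorovich–Rubinstein duality [13, Theorem 5.10 and Particular Case 5.16] states that, for probability measures $P,Q$ with finite first moments,

$$
W_1(P,Q)=\max\left\{\int f\,\mathrm d(P-Q)\ :\ f\text{ is 1-Lipschitz}\right\}.
$$

If $P$ and $Q$ are concentrated on $S$, then this formula on the space $S$ gives

$$
\left|\int g\,\mathrm d(P-Q)\right|\le L(g)\,W_1(P,Q). \tag{4.1}
$$

We assume that the posteriors have finite first moments, and write $W_\pi:=W_1(\pi_1,\pi_2)$ and $W_\mu:=W_1(\mu_1,\mu_2)$.

### 4.1. Perturbations of the misfit

**Proposition 4.1.** *Consider a misfit perturbation.*

(i) *If $R<\infty$, then $W_\pi\le R\,\|w_1-w_2\|_1/Z_\vee$.*

(ii) *If $0<L(q_1-q_2)<\infty$, then $W_\pi\ge\|q_1-q_2\|_2^2/L(q_1-q_2)$.*

Part (i) is the upper bound of [1, Proposition 6.1] without its additional term $R|Z_1-Z_2|/Z_\vee$. Part (ii) reduces to the lower bound there when $Z_1=Z_2$. The versions in terms of $\Delta$ follow because (1.1) gives

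$$
(w_1\wedge w_2)|\Delta|\le|w_1-w_2|\le(w_1\vee w_2)|\Delta|.
$$

The dual formula stated there is Lemma 2.2(iv), maximised over 1-Lipschitz $f$.

### 4.2. Perturbations of the prior

**Proposition 4.2.** *Consider a prior perturbation in which the priors also have finite first moments. Then $|Z_1-Z_2|\le L(w)W_\mu$. There are maximisers $f$ for $W_\pi$ and $g$ for $W_\mu$ such that*

$$
Z_1W_\pi\le L(fw)\,W_\mu,\qquad W_\mu\le Z_1L(g/w)\,W_\pi . \tag{4.2}
$$

*If $R<\infty$ and $\Lambda(v):=\sup_S|v|+R\,L(v)$, then*

$$
\frac{W_\mu}{Z_\wedge\,\Lambda(1/w)}\le W_\pi\le\frac{\Lambda(w)}{Z_\vee}\,W_\mu . \tag{4.3}
$$

If $w$ is Lipschitz on $S$ and $w\le1$ a.e., then $\Lambda(w)\le1+RL(w)$. Hence (4.3) improves [1, Proposition 6.4(iii)]. Part (ii) of that proposition concerns a maximiser for which $fw$ is a constant $\lambda$ on $S$. In that case $W_\pi=|\lambda|\,|Z_1-Z_2|/(Z_1Z_2)$ by definition, and the bound on $|Z_1-Z_2|$ applies.

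The second inequality in (4.2) is [1, Proposition 6.5] without the hypothesis $Z_1=Z_2$. The identity in that proposition is Lemma 2.2(iv) after the substitution (2.1).

By (4.3), a Lipschitz misfit on a bounded space has a globally bi-Lipschitz prior-to-posterior map.

## 5. Conclusion

The two-sided bounds of [1] follow from normalisation, inversion and the scalar estimates (1.1). For prior perturbations, inversion shows that stability and inverse stability are the same statement, so the evidence need not be conserved.

The conclusion of [1] asks for Kullback–Leibler bounds with the same measure of perturbation on both sides. Proposition 3.1 provides these for misfits, with $\|h\|_2^2$, and Proposition 3.3 provides them for priors, with $K_\mu$. We have not addressed the corresponding question for misfit perturbations in the 1-Wasserstein metric.

## Appendix A. Proofs of inversion and normalisation

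*Proof of Lemma 2.1.* We have $e^{\Phi}\mu_\Phi=\mu/Z_{\Phi,\mu}$. This measure has mass $1/Z_{\Phi,\mu}$ and normalises to $\mu$. ∎

*Proof of Lemma 2.2.* (i) Since $Z_1\ge Z_2$, we have $Z_1(q_1-q_2)\le u_1-u_2$ and $Z_2(q_2-q_1)\ge u_2-u_1$. Integrate the positive parts.

(ii) Both sides of the identity equal $Z_1+Z_2-2\int\sqrt{u_1u_2}\,\mathrm d\nu$. The inequality amounts to $(Z_j-\sqrt{Z_1Z_2})H_\pi^2\le2\delta\sqrt{Z_j}\,H_\pi$. This holds because $Z_j-\sqrt{Z_1Z_2}\le\delta\sqrt{Z_j}$ and $H_\pi\le2$.

(iii) Integrate the identity

$$
k(u_1,u_2)=Z_1k(q_1,q_2)+Z_1q_1\log(Z_1/Z_2)+(Z_2-Z_1)q_2,
$$

which also holds where a density vanishes.

(iv) We have $\int\bar fu_2\,\mathrm d\nu=0$ and $\int\bar fu_1\,\mathrm d\nu=Z_1\int f\,\mathrm d(\pi_1-\pi_2)$. ∎

## Appendix B. Proofs of total variation, Hellinger and Kullback–Leibler bounds

### B.1. Misfit perturbations

*Proof of Proposition 3.1.* Where $h\ne0$, the three numbers (1.1) with $(s,t)=(q_1,q_2)$ lie strictly between $a$ and $b$. Clear the denominators and integrate. ∎

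*Proof of Proposition 3.2.* (i) Order the indices so that $Z_1\ge Z_2$. The bound on $T_\pi$ is Lemma 2.2(i), because

$$
2\int(w_1-w_2)_+\,\mathrm d\nu=\|w_1-w_2\|_1+Z_1-Z_2.
$$

Also $Z_1-Z_2=\int(w_1-w_2)\,\mathrm d\nu\le\|w_1-w_2\|_1$, with equality exactly when $\Delta$ has one sign. Lemma 2.2(ii) gives the bound on $H_\pi$. It also gives $\delta\le N$, with equality exactly when $H_\pi=0$, that is, when $\Delta$ is constant. The last assertions follow from $(\sqrt s-\sqrt t)^2\le|s-t|$ and from (1.1) with $s,t\le1$.

(ii) On $\{\Delta>0\}$, (1.1) gives $w_2-w_1>w_1\Delta\ge e^{-\|\Phi_1\|_\infty}\Delta$. Insert this into the lower bound of Lemma 2.2(i). ∎

### B.2. Prior perturbations

*Proof of Proposition 3.3.* Let $F(s,t)$ be any of $(s-t)_+$, $(\sqrt s-\sqrt t)^2$ and $k(s,t)$. Each is nonnegative and homogeneous of degree one, so

$$
\int F(u_1,u_2)\,\mathrm d\nu=\int wF(p_1,p_2)\,\mathrm d\nu\le M\int F(p_1,p_2)\,\mathrm d\nu . \tag{B.1}
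$$

Apply Lemma 2.2(i)–(iii), ordering the indices in the first case so that $Z_1\ge Z_2$. This gives

$$
Z_\vee T_\pi\le MT_\mu,\qquad \sqrt{Z_1Z_2}\,H_\pi^2+\delta^2\le MH_\mu^2,\qquad Z_1K_\pi+k(Z_1,Z_2)\le MK_\mu .
$$

In the first case we also have $Z_1-Z_2\le\int(u_1-u_2)_+\,\mathrm d\nu\le MT_\mu$. This proves all the upper bounds.

Since $1/w\le1/m$, the substitution (2.1) turns them into

$$
\frac{T_\mu}{Z_\wedge}\le\frac{T_\pi}m,\qquad \frac{H_\mu^2}{\sqrt{Z_1Z_2}}\le\frac{H_\pi^2}m,\qquad \frac{K_\mu}{Z_1}\le\frac{K_\pi}m .
$$

These are the lower bounds. We note also that $\delta^2=MH_\mu^2$ forces $H_\pi=0$, and hence $\mu_1=\mu_2$ by Lemma 2.1. ∎

*Proof of Corollary 3.4.* For $j=1,2$,

$$
\Big|Z_jT_\pi-\tfrac12|Z_1-Z_2|\Big|\le MT_\mu,\qquad \Big|\sqrt{Z_j}\,H_\pi-\delta\Big|\le\sqrt M\,H_\mu .
$$

The first inequality holds because both terms on its left lie in $[0,MT_\mu]$. The second follows from Lemma 2.2(ii) and (B.1).

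Choosing $Z_j=Z_\vee$ gives the upper bounds. For the lower bounds, choose $j=1$ and apply (2.1), which replaces $|Z_1-Z_2|$ by $|Z_1-Z_2|/(Z_1Z_2)$ and $\delta$ by $\delta/\sqrt{Z_1Z_2}$. ∎

### B.3. Joint perturbations

*Proof of Proposition 3.5.* For $s,t>0$,

$$
s|\log(s/t)|\le k(s,t)+\sqrt{2s\,k(s,t)} .
$$

For $s\le t$ this follows from (1.1). For $s>t$ the left side is $k(s,t)+s-t$, and $k(s,t)=\int_t^s\frac{s-x}x\,\mathrm dx\ge\frac{(s-t)^2}{2s}$. Integration and the Cauchy–Schwarz inequality now give

$$
\int|h|\,\mathrm d\pi_1\le K_\pi+\sqrt{2K_\pi},\qquad \int\Big|\log\frac{\mathrm d\mu_1}{\mathrm d\mu_2}\Big|\,\mathrm d\mu_1\le K_\mu+\sqrt{2K_\mu}. \tag{B.2}
$$

These are instances of Pinsker's second inequality; compare [4, Proposition 6.1.7].

Part (ii) follows from (B.2) and $\pi_1\ge(m/Z_1)\mu_1$. For the first bound in (i), insert (3.1) into $K_\pi=\int h\,\mathrm d\pi_1$, and use $\pi_1\le\mu_1/Z_1$ and (B.2).

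Finally, (1.1) and Propositions 3.2(i) and 3.3 give

$$
(Z'\wedge Z_2)\Big|\log\frac{Z_2}{Z'}\Big|\le|Z_2-Z'|\le\|\Delta\|_{L^1_{\mu_2}},\qquad
(Z'\wedge Z_1)\log^2\frac{Z'}{Z_1}\le2k(Z_1,Z')\le2K_\mu .
$$

Add the resulting bounds on the two logarithms, using $Z'\wedge Z_1\le1$. ∎

## Appendix C. Proofs of 1-Wasserstein bounds

Choose a maximiser $f$ for $W_\pi$, and subtract a constant so that $\int f\,\mathrm d\pi_2=0$. For $x\in S$ we then have $|f(x)|\le\int d(x,y)\,\pi_2(\mathrm dy)\le R$. By Lemma 2.2(iv),

$$
Z_1W_\pi=\int f\,(u_1-u_2)\,\mathrm d\nu . \tag{C.1}
$$

*Proof of Proposition 4.1.* For (i), order the indices so that $Z_1=Z_\vee$, and use $|f|\le R$ in (C.1). For (ii), apply (4.1) to the posteriors with $g=q_1-q_2$. ∎

*Proof of Proposition 4.2.* The right side of (C.1) is $\int fw\,\mathrm d(\mu_1-\mu_2)$. Applying (4.1) to $w$ and to $fw$ gives the evidence bound and the first inequality in (4.2). Moreover,

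$$
L(fw)\le L(f)\sup_Sw+L(w)\sup_S|f|\le\Lambda(w).
$$

Ordering the indices so that $Z_1=Z_\vee$ gives the upper bound in (4.3). The other two inequalities follow by (2.1), which leaves $S$ unchanged. ∎

## Appendix D. Statements that require correction

The following examples account for our departures from [1]. Pairs denote measures or functions on a two-point space.

1. **Proposition 4.1 of [1].** The printed norm contains $\Delta+\log(Z_2/Z_1)$, whereas its proof uses $\Delta+\log(Z_1/Z_2)$, as we do. For $\Phi_1=0$ and $\Phi_2=1$ the posteriors coincide, but the printed lower bound is positive.

   The upper bound does hold with the printed sign as well. Put $c=\log(Z_2/Z_1)$, and apply Lemma 2.2(ii) and (1.1) to $\Phi_1+c$ and $\Phi_2$, where $\Phi_i\ge0$. This gives $4e^{-c/2}\sqrt{Z_1Z_2}\,H_\pi^2\le(e^{-c}\vee1)\|\Delta+c\|_2^2$, which is $4Z_\wedge H_\pi^2\le\|\Delta+c\|_2^2$.

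2. **Proposition 5.1(ii) of [1].** The middle expression in the printed chain takes absolute values of the three terms of (3.1) separately. In the example of item 1 it equals $2$, although $K_\pi=0$. Proposition 3.5(ii) replaces it by $(m/Z_1)\|h\|_{L^1_{\mu_1}}$ and retains the inequality between the two ends.

3. **Proposition 3.9(ii) of [1].** The factor $\|\mathrm d\mu_1/\mathrm d\mu_2\|_\infty$ must be replaced by its reciprocal, which is the best value of $c$ in Section 3.2. For $\Phi=0$, $\mu_1=(\frac12,\frac12)$ and $\mu_2=(\varepsilon,1-\varepsilon)$, the printed lower bound on $T_\pi$ tends to infinity as $\varepsilon\to0$.

4. **Proposition 5.1(i) of [1].** The evidence estimate has $Z'\wedge Z_2$ in both denominators, whereas its proof gives those of Proposition 3.5(i). Take $\mu_1=(\varepsilon,1-\varepsilon)$, $\mu_2=(\frac12,\frac12)$ and $w_1=w_2=(1,\varepsilon)$. Then $Z_1\le2\varepsilon$, $Z'=Z_2\ge\frac12$ and $K_\mu\le\log2$, so the printed estimate fails for small $\varepsilon$.

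5. **Equality conditions.** Propositions 3.7, 4.2 and 4.3 of [1] assert that their bounds on the posterior distance are attained only when the perturbation vanishes. However, $\Phi=0$ gives equality in 3.7 and 4.3 for all priors, and $Z_1=Z_2$ gives equality in the first bound of 4.2. The converse assertions hold because both sides vanish.

6. **Increasing sensitivity.** The lower bounds are interpreted in [1] as showing that sensitivity must grow as the evidence decreases. This does not follow, since $e^{-\|\Phi\|_\infty}/Z_{\Phi,\mu}\le1$. For example, take the uniform prior on $[0,1]$, $\Phi_1(\theta)=n\theta$ and $\Phi_2(\theta)=(n+1)\theta$. The perturbation is fixed and $Z_1\to0$, yet Lemma 2.2(i) gives $T_\pi\le1-Z_2/Z_1\le1/(n+1)$.
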